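# Algorithms and Estimators for Step-Counting Sketches: Near-Linear Approximation and the Cost of Exact Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Step-counting sample-and-hold (SSH) and step-counting NetFlow (SNF) summarize a packet stream by assigning unbiased adjusted weights to a sample of its flows. Cohen, Duffield, Kaplan, Lund, and Thorup compute the weight of a flow counted at $r$ sampling rates in $O(r^2)$ operations, from $r$ stored counts.

We compute the same weights deterministically, to relative error $\varepsilon$, in $O(r\log(2r/\varepsilon))$ operations. A second algorithm takes $O(r+\log^3(1/p)+\varepsilon^{-\gamma})$ operations, where $p$ is the final sampling rate and $\gamma>0$ is any constant. Within the same bounds in expectation, and for caches of at least two flows, we obtain *exactly unbiased* weights whose variance is at most $1+\varepsilon$ times the original on every stream and every subpopulation. Given a bound on the stream length, such weights can be maintained online in logarithmic expected memory per flow.

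Our bounds count real arithmetic operations, comparisons, exponentials, and logarithms. We prove that in this model, deterministic exact evaluation with unrestricted counts requires $\Omega(r^2)$ operations.

**Categories and Subject Descriptors:** G.3: probabilistic algorithms; C.2.3: network monitoring. **Keywords:** sample-and-hold, NetFlow, adjusted weights, subpopulation queries, lower bounds.

## 1. INTRODUCTION

A router sees many more flows than it can count. An operator may nevertheless ask, after the traffic has passed, how many packets belonged to some application or customer. A sketch supports such *subpopulation* queries by retaining $k$ flows, each with an *adjusted weight*. Omitted flows have weight zero, and the expected weight of every flow is its true size.

To stay within $k$ flows, adaptive NetFlow and adaptive sample-and-hold lower their sampling rate as the stream advances, and reduce their counts to match. The step-counting algorithms of Cohen, Duffield, Kaplan, Lund, and Thorup [2, 3] instead keep a separate count for each rate. The resulting estimators have variance at most that of their adaptive counterparts on all streams and subpopulations.

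This accuracy has a computational price. A flow counted at $r$ rates needs $r$ stored counts, and Theorem 5.1 of [3] converts them into an adjusted weight in $O(r^2)$ operations. A stream of $m$ packets can cause on the order of $k\log(m/k)$ changes of rate, and a long-lived flow can be counted at all of them. The remedy in [3] is to use a coarse grid of rates, which leaves part of the cache unused.

### Overview

We reduce both costs without changing the sampling.

*Adjusted weights.* We approximate the SSH and SNF weights to relative error $\varepsilon$ in $O(r\log(2r/\varepsilon))$ operations, whatever the counts and rates. We also obtain the bound $O(r+\log^3(1/p)+\varepsilon^{-\gamma})$, for final rate $p$ and any constant $\gamma>0$ (Theorem 4.1). The second bound is linear in the input size when $\varepsilon\ge r^{-c}$ for a constant $c$ and $\log^3(1/p)=O(r)$.

*Estimators.* Small biases accumulate when many flows or measurement periods are added together. We remove the bias entirely, at the same expected cost. For $k\ge2$, the variance of every subpopulation estimate grows by a factor of at most $1+\varepsilon$, even if the original variance is exponentially small (Theorem 5.1).

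*Storage.* Given an upper bound $m$ on the stream length, an online version of this estimator uses $O(\log(2m/\varepsilon))$ registers per cached flow in expectation.

*Exact weights.* Some relaxation is necessary. With real arithmetic, comparisons, exponentials, and logarithms, no deterministic exact algorithm has a worst-case bound of $o(r^2)$ (Theorem 6.1). This lower bound needs large counts, since exact evaluation is possible in time nearly linear in the number of counted packets (Theorem 6.2).

## 2. RELATED WORK

Sample-and-hold is due to Gibbons and Matias [10] and Estan and Varghese [8]. The first SSH estimator was defined by a linear system of size quadratic in the number of counted packets [2]. The closest work to ours is [3] (see also the journal article [5]). It introduced SNF and gave explicit weights for both algorithms, together with the $O(r^2)$ bound. We use its formulas, its per-packet conditioning argument, and its zero-covariance property. We know of no subsequent improvement of that bound. Ting [16, Section 5.4] names quadratic time and linear storage as the drawbacks of SSH.

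Other sketches for unaggregated streams use iterated VarOpt sampling [4], priority sampling [7], or Unbiased Space Saving [16]. They keep a constant number of registers per flow, but they draw different samples and use different estimators. We do not compare their accuracy with that of step-counting.

Our use of short expansions on geometric cells comes from the fast Laplace transforms of Rokhlin [14] and Strain [15]. Those algorithms evaluate sums with known coefficients. Here each sum supplies a coefficient of the later sums, and the result is divided by a probability that may be arbitrarily small. Lemmas 4.2 and 4.3 provide the relative error control that this requires.

Removing bias by an occasional expensive correction is a standard device; see Rhee and Glynn [12]. Our contribution there is to charge the correction to the variance of the original estimator. Theorem 6.2 uses divide and conquer in the manner of [11]. The lower bound applies theorems of Ax [1] and Wilkie [17], and its treatment of exponentials and logarithms is related to Risch's structure theorem [13].

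## 3. SKETCHING ALGORITHMS

We recall the rank-based model of [2, 3]. The stream is fixed, and its packets receive independent ranks uniform on $[0,1]$. The rank of a flow is the minimum rank of its packets so far. The *sampling rate* is the minimum of an initial value $p_{\rm start}$ and the $(k+1)$st smallest flow rank, if there is one. A flow is cached while its rank is below this rate.

### Step-counting

A *step* is a maximal period of constant rate. During an uninterrupted stay of a flow in the cache, SSH counts all its packets, including the one that began the stay. SNF counts those whose rank is below the rate just after their arrival. Both keep one count per step and discard the counts on eviction. Steps with zero count, other than the final step, can be omitted [3, Lemma 5.2].

### Records

To treat the algorithms together, we describe a flow in the final sketch by a *record* $(n_i,b_i,p_i)_{i=1}^r$. Here $n_i$ is the count and $p_i$ is the rate of step $i$.

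- For SNF, $b_i=p_i$.
- For SSH, $b_i=1$, and the first counted packet is moved to an extra leading step with $n_1=p_1=1$.

The rates are positive and nonincreasing, $n_1\ge1$, and at most two counts are zero. Put
$$w_i=n_i/b_i,\qquad W_i=w_1+\dots+w_i .$$

Consider the experiment in which the packets of each step $l$ receive independent ranks uniform on $[0,b_l]$. Let $E_i$ be the event that, for every $j<i$, some packet of steps $1,\dots,j$ has rank below $p_{j+1}$. Its probability $Q_i$ is the probability of surviving into step $i$, and $1=Q_1\ge\dots\ge Q_r>0$.

Theorems 5.5 and 5.7 of [3] state that the unbiased adjusted weight is
$$A=\sum_{i=1}^r w_i\rho_i,\qquad \rho_i=Q_i/Q_r. \tag{1}$$
In the notation of that paper, $Q_{i+1}=1-\sum_{h\le i}c_{h,h}$ for SSH, and $Q_i=1-\sum_{l=2}^i d_{l,l}/\prod_h p_h^{n_h}$ for SNF.

### Cost model

A register holds a real number. An operation is one of $+,-,\times,\div,\exp,\ln$, or a comparison. A power therefore costs $O(1)$ operations, as it does in the quadratic bound of [3]. Randomized algorithms may also toss biased coins.

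## 4. ADJUSTED WEIGHTS

**THEOREM 4.1.** *Let $0<\varepsilon\le1$ and fix $\gamma>0$. Given an SSH or SNF record of length $r$, one can deterministically compute positive numbers $\tilde Q_1,\dots,\tilde Q_r$ such that every ratio $\tilde Q_i/\tilde Q_j$ approximates $Q_i/Q_j$ to relative error $\varepsilon$. This can be done within either of the following bounds:*

*(a) $O(r\log(2r/\varepsilon))$ operations;*

*(b) $O(r+\log^3(1/p_r)+\varepsilon^{-\gamma})$ operations.*

*In particular, $A$ can be computed to relative error $\varepsilon$ within either bound.*

The byte-count estimators and the hybrid-SSH weights of [3] are also nonnegative combinations of the $\rho_i$, so the theorem applies to them too. We prove part (a) in this section and defer part (b) to Sections 7.1 and 7.2.

### 4.1 A recurrence with nonnegative terms

The recurrences of [3] obtain survival probabilities by subtraction. We use a recurrence with nonnegative terms, in which relative errors are easy to follow. Define the polynomials
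$$\varphi_l(z)=(1-z/b_l)^{n_l},\qquad K_{l,i}(z)=(1-\varphi_l(z))\prod_{j=l+1}^i\varphi_j(z)\quad(l\le i).$$

**LEMMA 4.2.** *For $i<r$ and $x=p_{i+1}$,*
$$Q_{i+1}=\sum_{l\le i}Q_lK_{l,i}(x), \tag{2}$$
$$(1-e^{-xW_i})\,Q_i\le Q_{i+1}\le Q_i, \tag{3}$$
$$x\sum_{l\le i}w_lQ_l\le(1+xW_i)\,Q_{i+1}. \tag{4}$$

PROOF. Call a packet of steps $1,\dots,i$ *low* if its rank is below $x$. The event $E_{i+1}$ requires a low packet. If step $l$ contains one, then $E_{i+1}$ is equivalent to $E_l$, which depends only on the steps before $l$. Since $K_{l,i}(x)$ is the probability that $l$ is the last step with a low packet, (2) follows.

For (3), use $Q_l\ge Q_i$ in (2), together with $\sum_lK_{l,i}(x)=1-\prod_{l\le i}\varphi_l(x)\ge1-e^{-xW_i}$.

For (4), let $M$ be the number of low packets. A packet of step $l$ is low with probability $x/b_l$, so the left side equals $\mathbb E[M\mathbf 1_{E_{i+1}}]$. Reveal the ranks in order, stopping at the first low packet. This determines whether $E_{i+1}$ occurs. The unrevealed packets contain at most $xW_i$ low ones in expectation, so $\mathbb E[M\mid E_{i+1}]\le1+xW_i$. □

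Inequality (4) is what makes our error bounds independent of how small $Q_r$ is. Set
$$\lambda=\lceil\ln(16r/\varepsilon)\rceil\ge3.$$
An index $i<r$ is *heavy* if $p_{i+1}W_i>\lambda$, and *light* otherwise. Whenever an index $i$ is under discussion, $x$ denotes $p_{i+1}$.

**LEMMA 4.3.** *Let $\tilde Q_1=1$. For heavy $i$, let $\tilde Q_{i+1}=\tilde Q_i$. For light $i$, let $\tilde Q_{i+1}=\sum_{l\le i}\tilde Q_l\tilde K_{l,i}$, where*
$$|\tilde K_{l,i}-K_{l,i}(x)|\le e^{-2\lambda}w_lx. \tag{5}$$
*Then the $\tilde Q_i$ are positive and have the accuracy required by Theorem 4.1.*

PROOF. Put $\eta=2e^{-\lambda}\le\varepsilon/(8r)$ and $\Delta_i=(1+\eta)^{i-1}-1$. We show by induction that $|\tilde Q_i-Q_i|\le\Delta_iQ_i$.

If $i$ is heavy, (3) gives $1\le Q_i/Q_{i+1}\le(1-e^{-\lambda})^{-1}\le1+\eta$, and the claim for $i+1$ follows. If $i$ is light, then (2), (5), and (4) give
$$|\tilde Q_{i+1}-Q_{i+1}|\le\Delta_iQ_{i+1}+(1+\Delta_i)e^{-2\lambda}(1+\lambda)Q_{i+1}\le\Delta_{i+1}Q_{i+1}.$$

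Finally, $\Delta_r\le e^{\varepsilon/8}-1\le\varepsilon/4$. Each ratio therefore has relative error at most $2\Delta_r/(1-\Delta_r)\le\varepsilon$. □

### 4.2 Adjusted weights in near-linear time

PROOF OF THEOREM 4.1(a). Let $D=8\lambda$. Choose nodes $z_1,\dots,z_D\in[0,1/W_r]$, with repetitions allowed, and put $\omega(z)=\prod_j(z-z_j)$.

The coefficients of $\varphi_l$ are bounded in absolute value by those of $e^{w_lz}$. Those of $(1-\varphi_l)/z$ are bounded by those of $w_le^{w_lz}$. Hence the coefficients of the polynomial $G_{l,i}=K_{l,i}/z$ are bounded by those of $w_le^{W_iz}$.

If $i$ is light, then $x$ and all the nodes lie in $[0,\lambda/W_i]$. On this interval $|G_{l,i}^{(D)}|\le w_lW_i^De^\lambda$. The polynomial $G_{l,i}\bmod\omega$ is the Hermite interpolant of $G_{l,i}$, so the remainder formula gives
$$|G_{l,i}(x)-(G_{l,i}\bmod\omega)(x)|\le w_le^\lambda\frac{\lambda^D}{D!}\le w_le^\lambda(e/8)^{8\lambda}\le w_le^{-7\lambda}. \tag{6}$$
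Thus $\tilde K_{l,i}=x\cdot(G_{l,i}\bmod\omega)(x)$ satisfies (5).

The algorithm maintains the single polynomial $P_i=\sum_{l\le i}\tilde Q_lG_{l,i}\bmod\omega$. Starting with $P_0=0$ and $\tilde Q_1=1$, it computes
$$P_i=\Big(\varphi_iP_{i-1}+\tilde Q_i\,\frac{1-\varphi_i}{z}\Big)\bmod\omega,\qquad
\tilde Q_{i+1}=\begin{cases}xP_i(x)&i\text{ light},\\ \tilde Q_i&i\text{ heavy}.\end{cases} \tag{7}$$
Lemma 4.3 proves that this is correct.

For the running time, take $z_j=j/((D+1)W_r)$ and represent $P_i$ by its values at the nodes. Updating these values costs $O(D)$. Evaluating $P_i(x)$ by Lagrange's formula also costs $O(D)$: the numerators come from prefix and suffix products of the $x-z_j$, and the denominators are $\pm(j-1)!\,(D-j)!\,z_1^{D-1}$. The total is $O(rD)$. □

### 4.3 Adjusted weights in one pass

Now take all the nodes equal to zero and represent $P_i$ by its $D$ coefficients. Each application of (7) costs $O(D^2)$ operations and $O(D)$ registers. It uses only $W_i$, the current step, and the next rate. The only advance information needed is an upper bound on $r$, which replaces $r$ in the definition of $\lambda$. A count can therefore be discarded as soon as the next step of the record begins.

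*Finite precision.* The version with distinct nodes extrapolates, and we claim its bound only in exact arithmetic. The coefficient version also works in floating point with $O(\lambda)$-bit mantissas and unrestricted exponents.

To see this, let $u$ be the unit roundoff, and expand the computed coefficient of $\tilde Q_l$ in $\tilde Q_{i+1}$ as a sum of products. Each product undergoes $O(rD)$ roundings. By the coefficient bounds above, the absolute values of the products sum to at most $w_lxe^{xW_i}$. Take $u=ce^{-3\lambda}/(rD)$ for a small constant $c$. The test for heaviness can then err only when $|xW_i-\lambda|\le1/2$. With this shift, (6) still holds with $e^{-6\lambda}$ on the right, so (5) holds after rounding. Both inductive steps of Lemma 4.3 remain valid with the same $\eta$.

## 5. UNBIASED ESTIMATORS

For a subpopulation $J$, write $A(J)=\sum_{f\in J}A(f)$, and similarly for other weights.

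**THEOREM 5.1.** *Let $k\ge2$ and $0<\varepsilon\le1$. For both SSH and SNF there are nonnegative randomized adjusted weights $\hat A$ such that, on every stream, $\hat A(f)$ is unbiased for every flow $f$ and*
$$\operatorname{Var}\hat A(J)\le(1+\varepsilon)\operatorname{Var}A(J)\qquad\text{for every subpopulation }J.$$
*On each record, $\hat A(f)$ can be computed within either bound of Theorem 4.1 in expectation.*

*If an upper bound $N$ on record lengths is known in advance, weights with these statistical properties can be maintained online. They use $O(\log(2N/\varepsilon))$ expected registers per cached flow and $O(\log^2(2N/\varepsilon))$ expected amortized operations per step of a record.*

For a stream of at most $m$ packets one can take $N=m+2$. The variance relations of [3, Theorem 5.8] carry over to the new weights up to the factor $1+\varepsilon$.

A small relative error in $A$ does not by itself give the theorem, because $\operatorname{Var}A$ can be much smaller than $A^2$. We need a quantity, determined by the record, against which to measure the error. Let
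$$V(f)=\sum_{i=1}^r w_i^2\rho_i(\rho_i-1),$$
with $V(f)=0$ for flows outside the sketch. The following lemma is proved in Section 7.3.

**LEMMA 5.2.** $\mathbb E\,V(f)\le\operatorname{Var}A(f)$.

PROOF OF THEOREM 5.1. In the offline case put $N=r$. Compute the $\tilde Q_i$ with accuracy $\beta=\varepsilon/(2N^3)$, and define
$$\sigma_i=\max\{1,(1-\beta)\tilde Q_i/\tilde Q_{i+1}\},\qquad \tilde\rho_i=\prod_{j=i}^{r-1}\sigma_j,\qquad A^-=\sum_iw_i\tilde\rho_i.$$
Since $Q_i/Q_{i+1}\ge1$, we have $(1-2\beta)Q_i/Q_{i+1}\le\sigma_i\le Q_i/Q_{i+1}$. Consequently
$$\max\{1,(1-\varepsilon/N^2)\rho_i\}\le\tilde\rho_i\le\rho_i.$$
Multiplying the two resulting upper bounds on $\rho_i-\tilde\rho_i$ gives $(\rho_i-\tilde\rho_i)^2\le(\varepsilon/N^2)\rho_i(\rho_i-1)$. By the Cauchy–Schwarz inequality,
$$(A-A^-)^2\le\varepsilon V/N. \tag{8}$$

Independently for each flow, let $\xi=1$ with probability $1/N$ and $\xi=0$ otherwise. Output
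$$\hat A=A^-+\xi N(A-A^-).$$
This is nonnegative because $0\le A^-\le A$. Given all the ranks, the outputs are independent. Each has conditional mean $A$ and conditional variance $(N-1)(A-A^-)^2$, which is at most $\varepsilon V$ by (8). Thus $\hat A$ is unbiased, and Lemma 5.2 gives
$$\operatorname{Var}\hat A(J)\le\operatorname{Var}A(J)+\varepsilon\sum_{f\in J}\operatorname{Var}A(f).$$
For $k\ge2$, the weights $A(f)$ of distinct flows have zero covariance [3, Section 8.2]. The last sum is therefore $\operatorname{Var}A(J)$.

The exact value $A$ is needed only when $\xi=1$. Computing it by (2) adds $O(r^2/N)=O(r)$ expected operations. Replacing $\varepsilon$ by $\beta$ changes bound (a) by a constant factor. For bound (b), use the exponent $\gamma'=\min\{1/6,\gamma/2\}$, for which $\beta^{-\gamma'}\le2\sqrt r\,\varepsilon^{-\gamma/2}\le r+\varepsilon^{-\gamma}$.

In the online case, draw $\xi$ when the flow enters the cache, and store its record only if $\xi=1$. The coin does not affect the sampling, so this takes $O(r/N)=O(1)$ expected registers. Run the algorithm of Section 4.3, and accumulate $A^-$ by $a\leftarrow\sigma_ia+w_{i+1}$, starting from $a=w_1$. □

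## 6. EXACT ADJUSTED WEIGHTS

A deterministic algorithm whose cost is bounded in terms of the number of steps unrolls, for each number of steps, into a finite computation tree. We allow the tree arbitrary real constants and the operations of Section 3.

**THEOREM 6.1.** *Let $h\ge2$. Suppose that such a tree computes the exact SSH weight, or the exact SNF weight, for all positive integer counts in $h$ steps and all rational rates $1>p_1>\dots>p_h>0$. Then on some such input it evaluates $\exp$ or $\ln$ at least $h(h-1)/2$ times.*

The proof is in Section 7.4. The quadratic bound of [3] is thus optimal for exact evaluation, as a function of the number of steps alone. It can still be improved when the counts are moderate.

**THEOREM 6.2.** *The exact SSH or SNF weight of a flow with $n$ counted packets can be computed in $O(n\log^{O(1)}(2n))$ operations.*

PROOF. Let $C_i=\sum_{l\le i}Q_lK_{l,i}$, with $C_0=0$. Then $C_i=\varphi_iC_{i-1}+Q_i(1-\varphi_i)$ and $Q_{i+1}=C_i(p_{i+1})$. Over a range $a,\dots,c$ of indices, these updates compose to $C_c=\Phi C_{a-1}+\Psi$, where $\Phi$ and $\Psi$ have degree at most $n_a+\dots+n_c$.

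We use a recursive procedure that receives $Q_a$ and the values $C_{a-1}(p_{i+1})$ for $a\le i\le c$. It returns $Q_{a+1},\dots,Q_{c+1}$, $\Phi$, and $\Psi$. A single index is handled directly. Otherwise, call the procedure on the left half and evaluate the two returned polynomials at the rates needed by the right half. This supplies the input for the call on the right half. Then compose the two updates.

Polynomial multiplication and multipoint evaluation take time linear in the degree plus the number of points, up to logarithmic factors [9, Chapters 8 and 10]. There are $O(\log(2r))$ levels of recursion, and $r\le n+2$. □

## 7. DEFERRED PROOFS

The first two subsections prove Theorem 4.1(b) by implementing Lemma 4.3. Both use the parameters
$$s=1+\log_2(1/p_r),\qquad R=r+s^3+\varepsilon^{-\gamma},\qquad \delta=\frac{R^{-1/7}}{8\lambda},\qquad d=\Big\lceil\frac{14\lambda}{\ln R}\Big\rceil.$$
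Since $\gamma$ is fixed, $\lambda=O(\log R)$ and $d=O(1)$. Also
$$(8\lambda\delta)^d\le e^{-2\lambda}. \tag{9}$$
In each case we show that $O(R)$ operations suffice.

### 7.1 Adjusted weights for SSH

Here $w_l=n_l$. A light index with $x>1/2$ has $W_i<2\lambda$, and hence $i\le2\lambda+2$. For these indices we use $\tilde K_{l,i}=K_{l,i}(x)$, at total cost $O(\lambda^2)$.

For the other light indices put $y=-\ln(1-x)\in[x,2x]$. With $T_0=1$ and $T_l=1+W_l$,
$$K_{l,i}(x)=ye^{-yT_i}\int_{T_{l-1}}^{T_l}e^{yt}\,dt. \tag{10}$$
In this integral $yt\le4\lambda$, $y\in[p_r,1]$, and $t\in[1,2\lambda/p_r]$. Cut the last two intervals into cells whose endpoints have ratio at most $1+\delta$. The number of cells is $B=O((s+\log\lambda)/\delta)=O(\sqrt R)$.

Let $\bar y$ and $\bar t$ be the left endpoints of the cells containing $y$ and $t$. Then $0\le yt-\bar y\bar t\le2\delta yt\le8\lambda\delta$. Define $\tilde K_{l,i}$ by replacing $e^{yt}$ in (10) with
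$$e^{\bar y\bar t}\sum_{j<d}\frac{(yt-\bar y\bar t)^j}{j!}.$$
By Taylor's theorem and (9), the relative error is at most $e^{-2\lambda}$. Since $K_{l,i}(x)\le1-\varphi_l(x)\le w_lx$, condition (5) holds.

On a pair of cells $y\in I$, $t\in I'$, the replacement has the form $\sum_{j<d}\alpha_j(I,I')y^jt^j$. Its coefficients can be computed in $O(1)$ operations. Let $q(t)=\tilde Q_l$ on $(T_{l-1},T_l]$. For every $t$-cell $I'$, and for the current $y$-cell $I$, maintain
$$\mu_j(I')=\int_{I'\cap[1,T_i]}q(t)\,t^j\,dt,\qquad Z_j=\sum_{I'}\alpha_j(I,I')\,\mu_j(I')\qquad(j<d).$$
Then $\tilde Q_{i+1}=ye^{-yT_i}\sum_jZ_jy^j$ costs $O(1)$.

Advancing $i$ affects only the cells that meet the new interval $(T_{i-1},T_i]$. These updates cost $O(r+B)$ in total. Since $y$ never increases, its cell changes at most $B$ times, and each change requires $O(B)$ operations to rebuild the $Z_j$. The total is $O(r+B^2+\lambda^2)=O(R)$. □

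### 7.2 Adjusted weights for SNF

Here $n_l\ge1$ for $l<r$, and a light index satisfies
$$\sum_{l\le i}n_l\,x/p_l\le\lambda. \tag{11}$$

We first show that there are $O(s\lambda)$ light indices. Group them by the dyadic interval containing $p_{i+1}$, which gives at most $s$ groups. Let $i$ be the last index of a group. Every other index $i'$ of that group contributes at least $1/2$ to (11), through the term $l=i'+1$. A group therefore has at most $2\lambda+1$ members.

Fix a light $i$. Call a step $l\le i$ *near* if $x/p_l>\delta$, and *far* otherwise. The near steps are the most recent ones, and by (11) there are at most $\lambda/\delta$ of them. Put $\tilde\varphi_l=\varphi_l(x)$ for near steps. For far steps put
$$\tilde\varphi_l=\exp\Big(-n_l\sum_{j=1}^d\frac{(x/p_l)^j}{j}\Big).$$
All these numbers lie in $[0,1]$. Since $\delta\le1/2$, the omitted tail of the logarithmic series gives $|\tilde\varphi_l-\varphi_l(x)|\le\delta^dw_lx$. Define $\tilde K_{l,i}=(1-\tilde\varphi_l)\tilde\varphi_{l+1}\cdots\tilde\varphi_i$. Then
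$$|\tilde K_{l,i}-K_{l,i}(x)|\le\delta^dw_lx+(1-\varphi_l(x))\,\delta^dxW_i\le(1+\lambda)\delta^dw_lx,$$
so (9) implies (5).

Precompute the prefix sums of $n_lp_l^{-j}$ for $1\le j\le d$, in $O(r)$ operations. The product of the $\tilde\varphi_l$ over any range of far steps then costs $O(1)$.

The sequence $\tilde Q_l$ changes only after a light index. The far steps therefore split into $O(s\lambda)$ runs on which it is constant. On a run $a,\dots,c$ the sum telescopes:
$$\sum_{l=a}^c\tilde Q_l\tilde K_{l,i}=\tilde Q_a\,(1-\tilde\varphi_a\cdots\tilde\varphi_c)\,\tilde\varphi_{c+1}\cdots\tilde\varphi_i.$$
Scan backward from $i$, taking near steps singly and far steps by runs. This computes $\tilde Q_{i+1}$ in $O(\lambda/\delta+s\lambda)$ operations. Since $s\le R^{1/3}$, the total is $O(r+s\lambda(\lambda/\delta+s\lambda))=O(R)$. □

### 7.3 Variance relation

We prove Lemma 5.2. Fix the ranks of all flows other than $f$. At each time, let $\pi$ be the minimum of $p_{\rm start}$ and the $k$th smallest rank among those flows, if there is one. Then $\pi$ is nonincreasing. The flow $f$ is cached exactly when its rank is below $\pi$, and at those times the sampling rate is $\pi$.

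For SSH, call every packet $c$ of $f$ *visible* and put $b_c=1$. For SNF, let $b_c$ be the value of $\pi$ when $c$ arrives, and call $c$ visible if its rank is below $b_c$. Invisible packets are never counted and never keep $f$ in the cache.

Condition also on the set of visible packets. Their ranks are independent and uniform on the intervals $[0,b_c]$, and the packets counted in the final record form a suffix of them. Let $Y_c=\rho_i$ if $c$ is counted in step $i$ of that record, and $Y_c=0$ otherwise. Then $A=\sum_cY_c/b_c$.

We claim that $\mathbb E\,Y_c=1$, following [3, Section 8.1]. If $f$ is cached just before $c$, let $a(c)$ be the packet that began its stay. Otherwise let $a(c)=c$. Fix a possible value $a$. A stay lasting from $a$ to the end of the stream would produce a record that is determined by our conditioning. Let $i$ be the step of $c$ in that record, and define the events $E_j$ from its packets.

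The event $a(c)=a$ is the intersection of $E_i$ with the event that $f$ is not cached just before $a$. The latter depends only on packets before $a$, and it makes those packets irrelevant from then on. Given $a(c)=a$, the packet $c$ is therefore counted exactly when $E_r$ occurs. This has conditional probability $Q_r/Q_i$, and then $Y_c=Q_i/Q_r$. The claim follows.

For an ordered pair of visible packets, possibly equal, let $c\wedge c'$ be the earlier and $c\vee c'$ the later. By the claim,
$$(\mathbb EA)^2=\sum_{c,c'}\frac1{b_cb_{c'}}=\mathbb E\sum_{c,c'}\frac{Y_{c\wedge c'}}{b_cb_{c'}},
\qquad\text{so}\qquad
\operatorname{Var}A=\mathbb E\sum_{c,c'}\frac{Y_{c\wedge c'}\,(Y_{c\vee c'}-1)}{b_cb_{c'}}.$$
Every term is nonnegative, since if the earlier packet is counted then so is the later one, and its $Y$-value is at least $1$. The pairs lying in a common step of the record contribute exactly $V$. Thus the conditional variance is at least the conditional expectation of $V$. The law of total variance removes the conditioning. □

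### 7.4 Lower bound for exact weights

We prove Theorem 6.1 using two published results.

- *O-minimality.* Every subset of $\mathbb R$ definable in the real exponential field is a finite union of points and intervals [17]. We use the resulting dimension theory [6, Chapter 4]. A definable set has full dimension exactly when it has interior, and the dimension of a finite union is the largest dimension of its members. In a definable family, the parameters whose fibers have dimension $j$ form a definable set. The part of the family over that set has the dimension of that set plus $j$.
- *Ax's theorem* [1, Theorem 3]. Let $g_1,\dots,g_t$ be real analytic on a ball and linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb R(g_1,\dots,g_t,e^{g_1},\dots,e^{g_t})$ over $\mathbb R$ is at least $t$ plus the rank of their Jacobian.

*The function being computed.* Number the actual steps $1,\dots,h$, so that the extra SSH step becomes step $0$, and renumber the $Q_i$ accordingly. Call an input *legal* if the record counts $n_1,\dots,n_h$ are positive integers and the rates are as in the theorem. With $a_0=1$ for SSH and $a_0=0$ for SNF,
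$$A=\frac{a_0}{Q_h}+\sum_{i=1}^h\frac{n_i}{b_i}\,\frac{Q_i}{Q_h}. \tag{12}$$
Now $Q_1=p_1$ for SSH and $Q_1=1$ for SNF. For $1\le i<j\le h$, put
$$\ell_{ij}=\ln(1-p_j/b_i),\qquad v_{ij}=n_i\ell_{ij},\qquad\theta_{ij}=e^{v_{ij}}.$$

For $S\subseteq\{2,\dots,h\}$, let $S(i)$ be the least element of $S$ greater than $i$. Put $\theta^S=\prod_{1\le i<\max S}\theta_{i,S(i)}$ and $\theta^\emptyset=1$. Inclusion–exclusion over the events "no packet before step $j$ has rank below $p_j$" gives
$$Q_h=\sum_S\kappa_S\theta^S. \tag{13}$$
For SNF, $\kappa_S=(-1)^{|S|}$. For SSH, $\kappa_\emptyset=p_1$, and otherwise $\kappa_S=(-1)^{|S|}(p_1-p_{\min S})$. All these coefficients are nonzero, and distinct sets give distinct monomials. Each $Q_i$ has an expression of the same kind. We use these expressions to extend $A$ to real counts.

*Reduction to one path.* A definable subset of $\mathbb R^a$ that contains a product of $a$ infinite sets has dimension $a$. Indeed, by induction, infinitely many of its fibers over the first coordinate have dimension $a-1$. The parameters of such fibers therefore include an interval.

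Consider the real inputs on which the tree correctly returns (12) at a leaf that is also reached by some legal input. This set is definable. It contains a product of $2h$ infinite sets, namely the positive integers for the counts and the rationals in disjoint intervals for the rates. It therefore has dimension $2h$.

There are finitely many leaves, so one of these paths computes $A$ throughout some ball. All its intermediate values are analytic on that ball. Suppose, for a contradiction, that this path evaluates $\exp$ or $\ln$ fewer than $h(h-1)/2$ times.

*Algebraic independence.* For a finite list $L$ of analytic functions on the ball, let $F_L=\mathbb R(g,e^g:g\in L)$. Spans are taken over $\mathbb Q$ and modulo constants. Call $L$ a *tower* if it begins with the $2h$ coordinates and each later member $g$ has $g$ or $e^g$ in the field of the preceding list.

For a tower, $\operatorname{trdeg}_{\mathbb R}F_L\le\dim\operatorname{span}L+2h$. This holds for the coordinates. A new member in the existing span makes only an algebraic extension, and any other new member raises the transcendence degree by at most one. Comparing with Ax's theorem, where the coordinates make the Jacobian rank $2h$, we obtain:

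(∗) If $L$ is a tower and analytic functions $g_1,\dots,g_t\in F_L$ are linearly independent modulo its span, then $e^{g_1},\dots,e^{g_t}$ are algebraically independent over $F_L$.

The coordinates followed by the $\ell_{ij}$ form a tower $L_0$. The $v_{ij}$ lie in $F_{L_0}$ and are linearly independent modulo its span. To check this, suppose that $\sum a_{ij}v_{ij}$ lies in the span. Differentiating with respect to $n_i$ shows that $\sum_{j>i}a_{ij}\ell_{ij}$ is constant. Differentiating again with respect to $p_j$ gives $a_{ij}=0$. By (∗), the $n_i$, $p_i$, and $\theta_{ij}$ are jointly algebraically independent.

*The contradiction.* Append to $L_0$, in order of execution, the argument of every exponential and the value of every logarithm on the path. This gives a tower $L$ with $A\in F_L$. Fewer than $h(h-1)/2$ members were added, so some $v_{ij}$ lies outside its span. Among the $v_{ij}$, choose a maximal set $g_1,\dots,g_t$ that is independent modulo that span. Then $t\ge1$.

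By (∗), there is a derivation $\partial$ of $F_L(e^{g_1},\dots,e^{g_t})$ that vanishes on $F_L$, with $\partial e^{g_1}=e^{g_1}$ and $\partial e^{g_a}=0$ for $a>1$. Some positive integer power of each $\theta_{ij}$ is an element of $F_L$ times a Laurent monomial in the $e^{g_a}$. Hence $\partial$ extends to the algebraic extension $F_L(\theta)$, and
$$\partial\theta_{ij}=\chi_{ij}\theta_{ij}$$
for rational numbers $\chi_{ij}$ that are not all zero.

We have $\partial A=0$ because $A\in F_L$. The derivation kills the coordinates and maps $\mathbb R(p,\theta)$ into itself. Apply it to (12). The $n_i$ are algebraically independent over $\mathbb R(p,\theta)$, so the coefficient of $n_1$ must vanish. Thus $\partial(Q_1/Q_h)=0$, and therefore $\partial Q_h=0$.

By (13) and the independence of the monomials,
$$\sum_{i<\max S}\chi_{i,S(i)}=0\qquad\text{for every nonempty }S.$$
The set $\{j\}$ gives $\sum_{i=1}^{j-1}\chi_{ij}=0$. For $2\le l<j$, subtracting the equation for $\{l\}$ from the equation for $\{l,j\}$ gives $\sum_{i=l}^{j-1}\chi_{ij}=0$. Taking successive differences shows that every $\chi_{ij}$ is zero, a contradiction. □

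## 8. CONCLUSION

In the real-arithmetic model studied here, step-counting weights have quadratic worst-case cost when they must be evaluated exactly and deterministically. Allowing a small relative error makes the cost nearly linear. So does allowing a small relative increase in variance, which preserves exact unbiasedness. When a bound on the stream length is known, the count vectors can also be replaced by a state of logarithmic expected size.

## 9. REFERENCES

[1] J. Ax. On Schanuel's conjectures. *Ann. of Math.*, 93:252–268, 1971.

[2] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Sketching unaggregated data streams for subpopulation-size queries. In *Proc. ACM PODS*, 2007.

[3] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Algorithms and estimators for accurate summarization of Internet traffic. In *Proc. ACM IMC*, 2007.

[4] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Composable, scalable, and accurate weight summarization of unaggregated data sets. *Proc. VLDB Endowment*, 2, 2009.

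[5] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Algorithms and estimators for summarization of unaggregated data streams. *J. Comput. System Sci.*, 80(7):1214–1244, 2014.

[6] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[7] N. Duffield, Y. Xu, L. Xia, N. K. Ahmed, and M. Yu. Stream aggregation through order sampling. In *Proc. ACM CIKM*, 2017.

[8] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *Proc. ACM SIGCOMM*, 2002.

[9] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*. Cambridge University Press, third edition, 2013.

[10] P. B. Gibbons and Y. Matias. New sampling-based summary statistics for improving approximate query answers. In *Proc. ACM SIGMOD*, 1998.

[11] E. Hairer, C. Lubich, and M. Schlichte. Fast numerical solution of nonlinear Volterra convolution equations. *SIAM J. Sci. Statist. Comput.*, 6:532–541, 1985.

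[12] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63:1026–1043, 2015.

[13] R. H. Risch. Algebraic properties of the elementary functions of analysis. *Amer. J. Math.*, 101:743–759, 1979.

[14] V. Rokhlin. A fast algorithm for the discrete Laplace transformation. *J. Complexity*, 4:12–32, 1988.

[15] J. Strain. A fast Laplace transform based on Laguerre functions. *Math. Comp.*, 58:275–283, 1992.

[16] D. Ting. Data sketches for disaggregated subset sum and frequent item estimation. In *Proc. ACM SIGMOD*, 2018. Section numbering follows arXiv:1709.04048.

[17] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9:1051–1094, 1996.
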